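# A short proof of the limit theorem for graph-theoretic estimators of intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brito, Quiroz and Yukich established a law of large numbers, variance asymptotics and a central limit theorem for the common-neighbor and reach statistics of a sample on a $C^1$ submanifold of $\mathbb R^d$. We give a short proof that includes their formula for the limiting variance and its positivity. The proof reveals the observations one at a time and exploits the bounded degrees of nearest neighbor graphs. It needs no tail bounds for radii of stabilization, no de-Poissonization and no form of Stein's method, and it applies to every density on the manifold.

*AMS subject classifications:* primary 60D05, 60F05; secondary 62H99.

*Keywords:* Intrinsic dimension; Nearest neighbor graph; Add-one cost; Martingale central limit theorem.

## 1. Introduction

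High dimensional observations often have few degrees of freedom. They are recorded as vectors in $\mathbb R^d$ but lie on a submanifold of much smaller dimension $m$, and one would like to know $m$ before reducing the data. Brito, Quiroz and Yukich [6] proposed to read $m$ from the combinatorial structure of the $k$-nearest-neighbor graph. Their procedure rests on Theorem 1 of [6], which says that certain averages over this graph are asymptotically normal, with limiting mean and variance depending on the sampling distribution only through $m$. Our purpose is to give a short proof of that theorem.

The proof in [6] adapts the theory of Penrose and Yukich [16]. This route requires exponential tail bounds for radii of stabilization, asymptotics for pair correlations on the manifold, Stein's method for dependency graphs, and a passage from Poisson samples to samples of fixed size.

In flat space, Kesten and Lee [11] and Penrose and Yukich [14] work with the *add-one cost*, the change in a statistic when one point is inserted. They use a martingale that sweeps a Poisson process through space, and then de-Poissonize. Bahadır and Ceyhan [3] apply [14] to subgraph counts in nearest neighbor graphs of uniform samples, including the number of shared neighbors, and observe that the add-one cost is bounded. Trinh [18] treats bounded, compactly supported densities on $\mathbb R^d$ by an approximation with independent blocks, again followed by de-Poissonization.

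Chatterjee [8] and Lachièze-Rey, Schulte and Yukich [12] obtain normal approximation directly for samples of fixed size, with rates, by Stein's method. Their bounds are expressed in terms of the variance, whose asymptotics must be found separately.

We use instead the Doob martingale that reveals the observations in order, familiar from concentration inequalities for geometric problems (Rhee and Talagrand [17]). Its increments are centered conditional expectations of the add-one cost. That cost is a function of a bounded piece of a nearest neighbor graph, so it suffices to know that this piece converges in distribution. The three limit statements then follow together.

Several ingredients are borrowed. The degree bound is classical; see Bickel and Breiman [5]. Partly resampled data and the use of the $(k+1)$-st neighbor appear in [8]. Poisson limits at two Lebesgue points are used for laws of large numbers by Penrose and Yukich [15, 16], in the spirit of the objective method [1]. The counting argument that replaces stabilization estimates is a finite form of the mass transport principle [4]. What is offered here is their combination, together with a derivation of the variance formula that uses no decay of correlations.

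Section 2 defines the statistics and gives the one geometric fact we need. Section 3 states and proves the limit theorems.

## 2. Graph theoretical statistics

Fix integers $j,k\ge1$, and let $B_r(x)$ be the closed ball of radius $r$ about $x$. Given a locally finite $\mathcal X\subset\mathbb R^d$ and $y\in\mathcal X$, rank the other points by their distance from $y$, breaking ties lexicographically. The directed graph $G_k(\mathcal X)$ has an arc from each $y$ to every point of rank at most $k$. Directions are ignored when we count *steps* between vertices.

Let $c_k(x,\mathcal X)$ be the in-degree of $x$ in $G_k(\mathcal X)$, and put $\zeta_k:=\binom{c_k}{2}$. Let $r_{j,k}(x,\mathcal X)$ be the number of other vertices at most $j$ steps from $x$. For a sample $\mathcal X_n:=\{X_1,\dots,X_n\}$, the common-neighbor and reach statistics of [6] are

$$U_n^k:=\frac1n\sum_{i=1}^n\zeta_k(X_i,\mathcal X_n),\qquad \bar r_{j,k}:=\frac1n\sum_{i=1}^n r_{j,k}(X_i,\mathcal X_n).$$

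Call a real functional $\xi(x,\mathcal X)$ a *graph score* if it depends only on the isomorphism class of the directed graph, rooted at $x$, that $G_k(\mathcal X)$ induces on the vertices at most $j$ steps from $x$. Both $\zeta_k$ and $r_{j,k}$ are graph scores. If $x\notin\mathcal X$, we write $\xi(x,\mathcal X)$ for $\xi(x,\mathcal X\cup\{x\})$ and define the add-one cost

$$D(x,\mathcal X):=\xi(x,\mathcal X)+\sum_{y\in\mathcal X}\big[\xi(y,\mathcal X\cup\{x\})-\xi(y,\mathcal X)\big].\tag{1}$$

Put $\ell:=2j+2$. Let $W(x,\mathcal X)$ be the set of vertices at most $\ell$ steps from $x$ in $G_{k+1}(\mathcal X\cup\{x\})$. The *type* $\tau(x,\mathcal X)$ is the isomorphism class of the graph induced on this set, rooted at $x$ and with each arc labeled by its rank.

**Lemma 1.** *There are finitely many types, and $\xi(x,\mathcal X)$ and $D(x,\mathcal X)$ are functions of $\tau(x,\mathcal X)$. There is a constant $C=C(d,j,k,\xi)$ that bounds both $\operatorname{card}W(x,\mathcal X)$ and the sum of the absolute values of the terms in* (1).

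**Proof.** Cover $\mathbb R^d$ by finitely many cones with apex $x$, such that any two directions in one cone make an angle less than $\pi/3$. If $y,z$ lie in one cone and $0<|z-x|\le|y-x|$, then $|y-z|<|y-x|$. Hence at most $k+1$ points of a cone send an arc to $x$ in $G_{k+1}$, since among $k+2$ such points the farthest would have $k+1$ points closer to it than $x$. So degrees are bounded in terms of $d$ and $k$. This bounds $\operatorname{card}W$ and the number of types.

Both $G_k(\mathcal X\cup\{x\})$ and $G_k(\mathcal X)$ are subgraphs of $G_{k+1}(\mathcal X\cup\{x\})$, in which we now count steps. The first consists of the arcs of rank at most $k$. The second is obtained from the first by deleting $x$ and giving each vertex that pointed to $x$ its arc of rank $k+1$, if there is one. The two subgraphs therefore differ only in arcs with both ends within two steps of $x$.

It follows that the term of (1) indexed by $y$ vanishes unless $y$ is within $j+2$ steps of $x$. In that case both of its scores can be read from the labeled graph on $W(x,\mathcal X)$. Thus the type determines all the nonzero terms of (1), and the lemma follows. □

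## 3. Limit theory for the dimension statistics

### 3.1. Statement of results

Let $\mathcal M$ be an $m$-dimensional $C^1$ submanifold of $\mathbb R^d$, $1\le m\le d$. Thus $\mathcal M$ is covered by countably many charts $g$, each a $C^1$ homeomorphism, with injective derivative, from an open subset of $\mathbb R^m$ onto a relatively open subset of $\mathcal M$. Let $\kappa$ be a probability density for the volume measure of $\mathcal M$, and let $X_1,X_2,\dots$ be i.i.d. with law $\mu(dx):=\kappa(x)\,dx$.

Write $\mathcal H$ for a unit rate Poisson process on $\mathbb R^m$, and $\mathbf 0$ for the origin. The constants of [6] are

$$V^\xi(m):=\mathbb E[\xi(\mathbf 0,\mathcal H)^2]+\int_{\mathbb R^m}\Big\{\mathbb E[\xi(\mathbf 0,\mathcal H\cup\{z\})\,\xi(z,\mathcal H\cup\{\mathbf 0\})]-(\mathbb E\xi(\mathbf 0,\mathcal H))^2\Big\}\,dz,\tag{2}$$

$$\Delta^\xi(m):=\mathbb E\xi(\mathbf 0,\mathcal H)+\int_{\mathbb R^m}\mathbb E\big[\xi(\mathbf 0,\mathcal H\cup\{z\})-\xi(\mathbf 0,\mathcal H)\big]\,dz.\tag{3}$$

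**Theorem 1.** *Let $(S_n,\xi)$ be $(U_n^k,\zeta_k)$ or $(\bar r_{j,k},r_{j,k})$. The integrals in* (2) *and* (3) *converge absolutely. For every density $\kappa$ on $\mathcal M$, as $n\to\infty$,*

$$S_n\to\mathbb E\xi(\mathbf 0,\mathcal H)\quad\text{in }L^2\text{ and almost surely},$$

$$n\operatorname{Var}S_n\to\sigma^2(\xi):=V^\xi(m)-(\Delta^\xi(m))^2,$$

$$n^{1/2}(S_n-\mathbb ES_n)\xrightarrow{\mathcal D}N(0,\sigma^2(\xi)).$$

**Remarks.** (i) This is Theorem 1 of [6], together with its extension to the reach statistic in Remark (ii) there. In [6], $\kappa$ must be bounded away from zero and infinity on its support, which must be a compact $C^1$ submanifold-with-boundary. For the last two limits it must also be a.e. continuous. These hypotheses are not needed here.

(ii) Section 3.4 shows that $\sigma^2(\xi)>0$. Hence both statistics have all the limit properties used in the consistency result, Theorem 4 of [6].

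(iii) Ties can have positive probability on a manifold [16, Section 2.2], but for compactly supported $\kappa$ their treatment is immaterial. Short chords are nearly tangent, so there is an $r>0$ such that, for all $x$ in the support, $y\mapsto|y-x|$ has no critical point on $\mathcal M\cap B_{2r}(x)\setminus\{x\}$. Ties at distances at most $r$ therefore have probability zero. Also $\mu(B_r(x))$ is bounded below on the support, so outside an event of exponentially small probability every sample point has $k$ others within distance $r$. This event is negligible because $0\le S_n\le n^2$.

(iv) Theorem 2 below takes over the role of the auxiliary Theorem 3 of [6], which concerns a different class of scores and is neither used nor reproved. We do not treat the minimum spanning tree statistic of [6].

### 3.2. A general result

Fix a graph score $\xi$. For $t\in(0,1)$, take one Poisson process of rate $t$ on $\mathbb R^m$ and complete it in four ways, by adding four independent Poisson processes of rate $1-t$. Call the results $\mathcal H_t^1,\dots,\mathcal H_t^4$. Each is distributed as $\mathcal H$. Put

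$$\delta:=\mathbb ED(\mathbf 0,\mathcal H),\qquad \psi(t):=\mathbb E\big[D(\mathbf 0,\mathcal H_t^1)D(\mathbf 0,\mathcal H_t^2)\big].$$

**Theorem 2.** *For every graph score $\xi$ and every density $\kappa$, the average $S_n:=n^{-1}\sum_{i\le n}\xi(X_i,\mathcal X_n)$ satisfies the three limits of Theorem 1, with limiting variance*

$$\sigma^2:=\int_0^1\big(\psi(t)-\delta^2\big)\,dt.\tag{4}$$

The proof uses the sample version of this construction. Fix $t\in(0,1)$ and put $i:=\lceil tn\rceil$. Complete $\mathcal X_{i-1}$ in four ways, by adding four independent $\mu$-samples of size $n-i$, and call the results $\mathcal Y_n^1,\dots,\mathcal Y_n^4$. Each is a sample of size $n-1$. Let $X,X'$ be two further independent points with law $\mu$.

**Lemma 2.** *The vectors $(\tau(X,\mathcal Y_n^a))_{a\le4}$ and $(\tau(X',\mathcal Y_n^a))_{a\le4}$ converge jointly in distribution to two independent copies of $(\tau(\mathbf 0,\mathcal H_t^a))_{a\le4}$.*

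**Proof.** *The points converge.* Put $\varepsilon:=n^{-1/m}$. In a chart $g$, the law $\mu$ has density $f:=(\kappa\circ g)\sqrt{\det(g'^{\top}g')}$. For $\mu$-almost every $x$ we can write $x=g(u)$, where $u$ is a Lebesgue point of $f$ and $f(u)>0$. Points of $\mathcal M$ within $O(\varepsilon)$ of $x$ have the form $g(u+\varepsilon v)$ with $v=O(1)$. So, for continuous $h$ with compact support in $\mathbb R^d$,

$$n\int h\Big(\frac{y-x}{\varepsilon}\Big)\mu(dy)=\int h\Big(\frac{g(u+\varepsilon v)-g(u)}{\varepsilon}\Big)f(u+\varepsilon v)\,dv\;\longrightarrow\;\kappa(x)\int_{T_x}h,\tag{5}$$

where $T_x:=g'(u)\mathbb R^m$ is the tangent space.

Take two such points $x_1\ne x_2$, two such functions $h_1,h_2\ge0$, and a $\mu$-sample $\mathcal Y$ of size $q$, where $q/n\to s$. The rescaled functions eventually have disjoint supports, so (5) gives

$$\mathbb E\exp\Big(-\sum_{y\in\mathcal Y}\sum_{p=1}^2h_p\Big(\frac{y-x_p}{\varepsilon}\Big)\Big)=\Big(1-\frac{b_1+b_2+o(1)}n\Big)^q\to e^{-sb_1}e^{-sb_2},$$

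where $b_p:=\kappa(x_p)\int_{T_{x_p}}(1-e^{-h_p})$. Convergence of Laplace functionals is equivalent to convergence in distribution in the vague topology [10, Theorem 4.11]. Thus the processes $(\mathcal Y-x_p)/\varepsilon$ converge jointly to independent Poisson processes of rates $s\kappa(x_p)$ on $T_{x_p}$.

Apply this to $\mathcal X_{i-1}$ and to the four added samples, and integrate over the values of $X,X'$. The eight configurations $(\mathcal Y_n^a-X)/\varepsilon$ and $(\mathcal Y_n^a-X')/\varepsilon$ then converge jointly in distribution. Given $X,X'$, the limit consists of two independent copies of $(\mathcal H_t^a)_{a\le4}$, each mapped to a tangent space by a linear similarity. Poisson processes a.s. have no ties, so these similarities preserve types.

By Skorokhod's representation we may assume that the convergence is almost sure. It remains to prove, for each of the eight sequences $\mathcal Z_n\to\mathcal Z$, that

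$$P[\tau(\mathbf 0,\mathcal Z_n)\ne\tau(\mathbf 0,\mathcal Z)]\to0.\tag{6}$$

*The graphs converge.* Add the origin to all configurations, fix $R>0$, and put $B:=B_R(\mathbf 0)$. Almost surely $\mathcal Z$ is infinite, has distinct interpoint distances and avoids $\partial B$. Choose a larger ball, also with boundary avoiding $\mathcal Z$, whose interior contains the $(k+1)$-nearest-neighbor balls of all points of $\mathcal Z\cap B$. In this ball the points of $\mathcal Z_n$ are eventually in bijection with those of $\mathcal Z$ and converge to them. For large $n$ the bijection preserves the ranked list of $k+1$ nearest neighbors of each point in $B$.

This has two consequences. First, the distance $\rho_n$ from $\mathbf 0$ to its $(k+1)$-st neighbor in $\mathcal Z_n$ converges a.s. to a finite limit $\rho$. Second, the labeled graphs induced on $B$ are eventually isomorphic, and then the types agree if $W(\mathbf 0,\mathcal Z_n)$ and $W(\mathbf 0,\mathcal Z)$ both lie in $B$.

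To control the first of these sets, call a point of $\mathcal X_n$ *long* if its $(k+1)$-st neighbor is farther away than $\varepsilon R/\ell$. Suppose $x\in\mathcal X_n$ and $W(x,\mathcal X_n)\not\subset B_{\varepsilon R}(x)$. Then some path of at most $\ell$ steps from $x$ contains an arc longer than $\varepsilon R/\ell$. The tail $y$ of this arc is long, and $x\in W(y,\mathcal X_n)$. By Lemma 1, the number of such $x$ is at most $C$ times the number of long points. Taking expectations and using exchangeability, we get

$$P[W(\mathbf 0,\mathcal Z_n)\not\subset B]\le C\,P[\rho_n>R/\ell].$$

The upper limit of the probability in (6) is therefore at most

$$P[W(\mathbf 0,\mathcal Z)\not\subset B_R(\mathbf 0)]+C\,P[\rho\ge R/\ell].$$

Since $W(\mathbf 0,\mathcal Z)$ is finite, this tends to zero as $R\to\infty$. □

**Proof of Theorem 2.** Let $\mathcal F_i:=\sigma(X_1,\dots,X_i)$. Suppressing the dependence on $n$, write

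$$n(S_n-\mathbb ES_n)=\sum_{i=1}^n\eta_i,\qquad \eta_i:=\mathbb E[nS_n\mid\mathcal F_i]-\mathbb E[nS_n\mid\mathcal F_{i-1}].$$

The variable $nS_n-D(X_i,\mathcal X_n\setminus\{X_i\})$ does not involve $X_i$, so it contributes nothing to $\eta_i$. Hence

$$\eta_i=\phi_i(X_i)-\int\phi_i\,d\mu,\qquad\text{where }\ \phi_i(x):=\mathbb E\big[D(x,\mathcal X_n\setminus\{X_i\})\mid\mathcal F_{i-1}\big].\tag{7}$$

In particular $|\eta_i|\le2C$, and Azuma's inequality [2] gives

$$P[|S_n-\mathbb ES_n|>s]\le2\exp(-ns^2/(8C^2)),\qquad s>0.$$

By Lemmas 1 and 2, $\mathbb ES_n=\mathbb E\xi(X,\mathcal Y_n^1)\to\mathbb E\xi(\mathbf 0,\mathcal H)$. Almost sure convergence follows from the Borel–Cantelli lemma, and $L^2$ convergence from $|S_n|\le C$.

By (7), the conditional variance $v_i:=\mathbb E[\eta_i^2\mid\mathcal F_{i-1}]$ equals $J_i-I_i^2$, where $I_i:=\int\phi_i\,d\mu$ and $J_i:=\int\phi_i^2\,d\mu$. Fix $t\in(0,1)$, take $i=\lceil tn\rceil$, and put $A_a:=D(X,\mathcal Y_n^a)$ and $A_a':=D(X',\mathcal Y_n^a)$. Given $\mathcal F_{i-1}$, $X$ and $X'$, the four pairs $(A_a,A_a')$ are independent, with mean $(\phi_i(X),\phi_i(X'))$. Lemmas 1 and 2 now yield

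$$\begin{aligned}
\mathbb EI_i&=\mathbb EA_1\to\delta, &\qquad \mathbb EI_i^2&=\mathbb E[A_1A_2']\to\delta^2,\\
\mathbb EJ_i&=\mathbb E[A_1A_2]\to\psi(t), &\qquad \mathbb EJ_i^2&=\mathbb E[A_1A_2A_3'A_4']\to\psi(t)^2.
\end{aligned}$$

So $I_i\to\delta$ and $J_i\to\psi(t)$ in $L^2$. Since $0\le v_i\le C^2$, bounded convergence gives

$$\frac1n\sum_{i=1}^nv_i=\int_0^1v_{\lceil tn\rceil}\,dt\to\sigma^2\quad\text{in }L^1.\tag{8}$$

Taking expectations shows that $n\operatorname{Var}S_n\to\sigma^2$. Finally, the martingale central limit theorem [9, Corollary 3.1] states that a uniformly bounded array of martingale differences satisfies $n^{-1/2}\sum_i\eta_i\xrightarrow{\mathcal D}N(0,\sigma^2)$ whenever $n^{-1}\sum_iv_i$ tends in probability to a constant $\sigma^2\ge0$. By (8), this completes the proof. □

### 3.3. Proof of Theorem 1

Only the form of the variance remains to be checked. We show that $\delta=\Delta^\xi(m)$ and $\int_0^1\psi(t)\,dt=V^\xi(m)$, using two textbook identities for Poisson processes.

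The first is the Mecke formula [13, Theorems 4.1 and 4.4]. For $p=1,2$ and nonnegative or integrable $\Phi$, summation over distinct points of $\mathcal H$ gives

$$\mathbb E\sum_{x_1,\dots,x_p}\Phi(x_1,\dots,x_p,\mathcal H)=\int\mathbb E\,\Phi(x_1,\dots,x_p,\mathcal H\cup\{x_1,\dots,x_p\})\,dx_1\cdots dx_p.$$

The second is the covariance identity [13, Theorem 20.2]. Write $\nabla_yF(\mathcal X):=F(\mathcal X\cup\{y\})-F(\mathcal X)$. If $\mathbb EF(\mathcal H)^2$ and $\int\mathbb E(\nabla_yF(\mathcal H))^2dy$ are finite, and likewise for $G$, then

$$\operatorname{Cov}(F(\mathcal H),G(\mathcal H))=\int_0^1\!\!\int_{\mathbb R^m}\mathbb E\big[\nabla_yF(\mathcal H_t^1)\,\nabla_yG(\mathcal H_t^2)\big]\,dy\,dt.\tag{9}$$

Apply the Mecke formula to (1) with $(x,\mathcal X)=(\mathbf 0,\mathcal H)$, and translate $y$ to the origin. This gives $\delta=\Delta^\xi(m)$, with absolute convergence by Lemma 1.

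Next, let $\nu_{\mathcal X}$ be the signed measure that places each term of (1), for $x=\mathbf 0$, at the point whose score it concerns. It has total mass $D(\mathbf 0,\mathcal X)$ and total variation at most $C$. Define a signed measure on $\mathbb R^m$ by

$$\gamma(A):=\int_0^1\mathbb E\iint\mathbf 1\{v-u\in A\}\,\nu_{\mathcal H_t^1}(du)\,\nu_{\mathcal H_t^2}(dv)\,dt.$$

It has total mass $\int_0^1\psi(t)\,dt$ and total variation at most $C^2$.

For continuous $f$ with compact support in $\mathbb R^m$, put $F_f(\mathcal X):=\sum_{x\in\mathcal X}f(x)\xi(x,\mathcal X)$. Then $F_f(\mathcal H)$ is square integrable and

$$\nabla_yF_f(\mathcal X)=\int f(y+u)\,\nu_{\mathcal X-y}(du).$$

Stationarity and the Cauchy–Schwarz inequality give $\int\mathbb E(\nabla_yF_f(\mathcal H))^2dy\le C^2\int f^2$, so (9) applies. Using the joint stationarity of $(\mathcal H_t^1,\mathcal H_t^2)$ and substituting $x=y+u$, we obtain

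$$\operatorname{Cov}(F_f(\mathcal H),F_h(\mathcal H))=\int f(x)\Big[\int h(x+z)\,\gamma(dz)\Big]dx.$$

On the other hand, let $w(z)$ denote the integrand in (2), which is bounded. The Mecke formula gives

$$\operatorname{Cov}(F_f(\mathcal H),F_h(\mathcal H))=\int f(x)\Big[h(x)\,\mathbb E[\xi(\mathbf 0,\mathcal H)^2]+\int h(x+z)\,w(z)\,dz\Big]dx.$$

The two bracketed expressions are continuous in $x$ and $f$ is arbitrary, so they agree at $x=\mathbf 0$. Since $h$ is also arbitrary, $\gamma$ is the sum of $w(z)\,dz$ and an atom of mass $\mathbb E[\xi(\mathbf 0,\mathcal H)^2]$ at the origin. As $\gamma$ has finite variation, $w$ is integrable. Comparing total masses gives $V^\xi(m)=\int_0^1\psi(t)\,dt$. Theorem 1 now follows from Theorem 2. □

### 3.4. Positivity of the limiting variance

We use the criterion of [14], nondegeneracy of the add-one cost, and verify it by isolating a finite configuration, as is done there. The criterion itself follows quickly from (4). Can and Trinh [7] use time marks in a similar way for Poisson input.

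**Proposition 1.** *For $\xi=\zeta_k$ and $\xi=r_{j,k}$ we have $\sigma^2(\xi)>0$.*

**Proof.** Give the points of $\mathcal H$ independent uniform marks in $(0,1)$, and let $\mathcal G_t$ be generated by the marked points with marks at most $t$. Then

$$\psi(t)-\delta^2=\operatorname{Var}\mathbb E[D(\mathbf 0,\mathcal H)\mid\mathcal G_t].$$

This is nonnegative and, by martingale convergence, tends to $\operatorname{Var}D(\mathbf 0,\mathcal H)$ as $t\uparrow1$. Suppose that $\sigma^2(\xi)=0$. By (4), $D(\mathbf 0,\mathcal H)=\delta$ almost surely.

Let $\mathcal A\subset\mathbb R^m\setminus\{\mathbf 0\}$ be a finite set of at least $k+1$ points such that $\mathcal A\cup\{\mathbf 0\}$ has distinct interpoint distances. Scale it into the open unit ball. With positive probability, both of the following hold:

- $\mathcal H\cap B_4(\mathbf 0)$ is a perturbation of $\mathcal A$ within the unit ball that preserves the order of these distances;
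- every point of $\partial B_4(\mathbf 0)$ has at least $k+1$ points of $\mathcal H$ within distance 1.

On this event each inner point has $k$ others within distance 2, and each outer point $y$ has $k$ others within distance $|y|-3$. So no arc of $G_k$ joins an inner point to an outer one, whether or not the origin is present. Therefore $D(\mathbf 0,\mathcal H)=D(\mathbf 0,\mathcal A)$ on this event. By translation, every insertion into a finite set of at least $k+1$ points costs $\delta$, provided the interpoint distances are distinct.

Now take two clusters of $k+1$ points each, far apart and with distinct interpoint distances. Each spans a complete directed graph, whose vertices have score $a=\binom k2$ if $\xi=\zeta_k$ and $a=k$ if $\xi=r_{j,k}$. Start from the first cluster and insert the second one point at a time. The total cost is $(k+1)a$, so $\delta=a$. But the first insertion only adds $k$ arcs from the new point to the first cluster. It costs $k^2>\binom k2$ for $\zeta_k$, and at least $2k>k$ for $r_{j,k}$. This is a contradiction. □
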